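# Which direction of a divergence is larger? Sharp local rates for estimating the asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be densities on $[0,1]^d$ that are bounded away from zero, lie in a known ball of the Besov space $B^t_{\infty,\infty}$, and are at $L_2$ distance at most $\delta$. We consider the difference $\mathcal D(f,g)-\mathcal D(g,f)$ for the Kullback-Leibler divergence and the non-symmetric Tsallis divergences. We determine the minimax risk of estimating it from $n$ observations, up to constant factors, for every $t>0$ and every $n^{-1/2}\le\delta\le1$. The rate has up to six regimes in $\delta$, and its shape changes at $t=d/4$, $t=d/3$ and $t=d$. The lower bound holds when $g$ is known to be uniform, and the upper bound holds for paired samples with any joint law. As a consequence, finding the larger direction when the two differ by at least $\delta^3$ takes of order $\delta^{-2-2d/\min(3t,\,2t+d)}$ observations. This is polynomially more than is needed to detect a difference of size $\delta$ between $f$ and $g$.

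## 1. Introduction

This paper studies the lack of symmetry of divergence measures. A divergence measure assigns a number $\mathcal D(f,g)$ to each ordered pair of probability densities, with $\mathcal D(f,f)=0$. Our examples are the Kullback-Leibler measure

$$\mathcal D_{KL}(f,g)=\int f\log(f/g),$$

and, with $\mathcal I(f,g)=\int f^\alpha g^{1-\alpha}$ and $\alpha\ne1$, the Tsallis and Rényi measures

$$\mathcal D_{T,\alpha}(f,g)=\frac{\mathcal I(f,g)-1}{\alpha-1},\qquad \mathcal D_{R,\alpha}(f,g)=\frac{\log \mathcal I(f,g)}{\alpha-1}.$$

The paper [1] studies wavelet plug-in estimators of these quantities for Besov densities bounded above and below. It observes that both orders of the arguments have to be estimated, and asks which order is the better one. It leaves the question open and does not fix a criterion. We take the criterion to be the size of the divergence, so the object of interest is the *asymmetry*

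$$A(f,g)=\mathcal D(f,g)-\mathcal D(g,f).$$

For $\mathcal D_{KL}$, this is the difference between the two error exponents of Stein's lemma.

The problem is delicate when $f$ and $g$ are close. The limiting variances in [1] vanish at $f=g$. Moreover the two directions agree to second order in $f-g$, so separate error bounds for each of them say little about their difference.

### 1.1. The asymmetry in goodness-of-fit problems

In the *fitting scheme*, $g$ is known and we observe a sample $X_1,\dots,X_n$ from $f$. We want to estimate $A(f,g)$, or at least to find its sign. Our lower bound is proved in this scheme, with $g$ uniform.

### 1.2. The asymmetry in comparison problems

Here both densities are unknown. We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair with marginal densities $f$ and $g$. In the *independent scheme* the two coordinates are independent. In the *paired scheme* their joint law is arbitrary and unknown. Our upper bound is proved in the paired scheme.

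### 1.3. Related work

Write $\tau=t/d$, where $t$ is the smoothness of the densities.

- Over a whole smoothness ball, the classical rate for smooth integral functionals is $n^{-1/2}+n^{-4\tau/(4\tau+1)}$; see Bickel and Ritov [2] and Birgé and Massart [3]. The closest earlier results concern $\int f^3$ and are due to Kerkyacharian and Picard [4] and Tchetgen, Li, Robins and van der Vaart [5]. Adaptive versions are in [6]. Divergences are treated by Krishnamurthy et al. [7] and Berrett and Samworth [8]. The classical rate is the case $\delta=1$ of ours.

- Testing $f=g$ against $\|f-g\|_2\ge\delta$ takes of order $\delta^{-2-1/(2\tau)}$ observations over Hölder balls (Ingster [9]; Arias-Castro, Pelletier and Saligrama [10]). That problem is governed by the quadratic term of a divergence.

- The leading term of the asymmetry is cubic. It is the Amari-Chentsov tensor of information geometry [11], [12].

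- In one-dimensional white noise, Lepski, Nemirovski and Spokoiny [13] found the rate $n^{-t/(2t+1-1/r)}$ for the $L_r$ norm when $r$ is even. Their formula at $r=3$ gives our breakpoint $\delta_2$ below, although the $L_3$ norm itself has a different rate [13], [14].

We borrow several methods: expansion around a pilot estimator [3], truncation of multilinear terms across resolutions [4], [5], priors with matching moments [13], and the thresholds and mixtures used for sparse vectors [15], [16]. To our knowledge, the minimax rate on shrinking $L_2$ neighbourhoods was not known for the asymmetry, or even for $\int(f-g)^3$.

Under the conditions of Subsection 2.1 we prove the following.

a) No rule can reliably find the sign of $A$ below an explicit margin of order $r_n(\delta)$ (Theorem 1).

b) An estimator tuned to $t$ and $\delta$ has risk of order $r_n(\delta)$ (Theorem 2).

c) The sample size needed to find the larger direction at margin $\delta^3$ has an elbow at $t=d$ (Corollary 2).

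d) Ignorance of $\delta$ costs at most a factor of order $\log\log n$ in sample size, for error bounds in probability (Corollary 3).

Section 2 states the results, Section 3 gives the applications, and Section 4 contains the proofs.

## 2. RESULTS

### 2.1. General conditions

Let $\Omega=[0,1]^d$ and $t>0$. For a continuous function $h$ on $\Omega$, the norm of $B^t_{\infty,\infty}$ is

$$\|h\|_{(t)}=\|h\|_\infty+\sup_{v\ne0}|v|^{-t}\,\|\nabla_v^{\lfloor t\rfloor+1}h\|_\infty ,$$

where $\nabla_v^m$ is the $m$-th difference with step $v$, taken inside $\Omega$. Fix $L>0$ and $0<\kappa_1<1<\kappa_2$.

**Assumption 1.** The densities $f$ and $g$ belong to the class $\mathcal F$ of probability densities $h$ on $\Omega$ with $\|h-1\|_{(t)}\le L$ and $\kappa_1\le h\le\kappa_2$.

We put

$$\mathcal P(\delta)=\{(f,g)\in\mathcal F^2:\ \|f-g\|_2\le\delta\}.$$

On $\mathcal F^2$, $\mathcal D_{KL}(f,g)$ is within constant factors of $\|f-g\|_2^2$. Thus $\delta^2$ measures the size of the divergence.

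**Assumption 2.** The functional $A$ has the form

$$A(f,g)=\int_\Omega (f-g)^3\,\Psi(f,g),$$

where $\Psi$ is a known $C^\infty$ function on $(0,\infty)^2$ and $\Psi(1,1)\ne0$.

We check this assumption for particular divergences in Subsection 2.4. The letters $c,C,n_0$ denote positive constants that depend only on $d,t,L,\kappa_1,\kappa_2,\Psi$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

### 2.2. Wavelet setting

A *resolution* is a number $N\in\{1,2^d,4^d,\dots\}$. For $y\ge1$, let $[y]$ be the smallest resolution larger than $y$. Divide $\Omega$ into $N$ equal dyadic cubes, and let $K_N$ be the orthogonal projection onto the functions that are polynomials of degree at most $\lfloor t\rfloor$ on each cube. This is a multiwavelet projection, and it is the Haar projection when $t<1$.

The kernel $K_N(x,y)$ is bounded by $CN$ and vanishes unless $x$ and $y$ lie in the same cube. We have

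$$\|K_Nh\|_\infty\le C\min\big(\|h\|_\infty,\ N^{1/2}\|h\|_2\big),\qquad \|h-K_Nh\|_\infty\le C\|h\|_{(t)}N^{-\tau}.\tag{2.1}$$

The second bound follows from the first and Whitney's inequality [17]. That inequality says that, on a cube, the uniform distance from $h$ to the polynomials of degree less than $m$ is at most $C(m,d)\sup_v\|\nabla^m_vh\|_\infty$.

Taking $N=[\delta^{-2/(2\tau+1)}]$ in (2.1) gives, for $\delta\le1$ and $(f,g)\in\mathcal P(\delta)$,

$$\|f-g\|_\infty\le Ca,\qquad |A(f,g)|\le Ca\delta^2,\qquad\text{where } a=\delta^{2\tau/(2\tau+1)}.\tag{2.2}$$

The operator $K_N$ acts on finite signed measures through its kernel. Applied to an empirical measure, it gives the linear wavelet estimator. We identify a function with the measure of which it is the density. The next lemma controls products of independent estimators.

**Lemma 1.** *Let $w,v_1,\dots,v_p$ be bounded measurable functions. Let $\hat v_1,\dots,\hat v_{p-1}$ be bounded random functions and $\hat v_p$ a random finite signed measure, all independent. Suppose that, for all bounded measurable $h$ and all $x$,*

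$$\mathbb E\Big(\int h\,d(\hat v_l-v_l)\Big)^2\le \frac{C_0\|h\|_2^2}{n}\quad(l\le p),\qquad \mathbb E\big(\hat v_l(x)-v_l(x)\big)^2\le \frac{C_0N_l}{n}\quad(l<p).\tag{2.3}$$

*Then, with the sum taken over the nonempty sets $S\subset\{1,\dots,p\}$,*

$$\mathbb E\Big|\int w\,\hat v_1\cdots\hat v_{p-1}\,d\hat v_p-\int w\,v_1\cdots v_p\Big|\le \sum_S\Big(\frac{C_0}n\Big)^{|S|/2}\Big\|w\prod_{l\notin S}v_l\Big\|_2\prod_{l\in S,\ l<\max S}N_l^{1/2}.$$

### 2.3. Main results

Put

$$\gamma=\frac{4\tau}{4\tau+1},\qquad \delta_1=n^{-\frac{4\tau+1}{8\tau+4}},\qquad \delta_2=n^{-\frac{3\tau}{6\tau+2}},$$

so that $n^{-1/2}<\delta_1<\delta_2<1$ for $n\ge2$. For $n^{-1/2}\le\delta\le1$ define

$$r_n(\delta)=\rho_1+\rho_2+\rho_3,\qquad \rho_1=\delta^{\frac{4\tau+1}{2\tau+1}}\,n^{-1/2},\qquad \rho_2=\delta\min(\delta^2,n^{-\gamma}),$$

$$\rho_3=\begin{cases}\delta^2\,(\ell/n)^{\frac{\tau}{2\tau+1}}, & \delta\le\delta_1,\\[3pt] \delta^{\frac2{\tau+1}}\,n^{-\frac{3\tau}{2\tau+2}}, & \delta_1\le\delta\le\delta_2,\\[3pt] n^{-\frac{9\tau}{6\tau+2}}, & \delta\ge\delta_2,\end{cases}\qquad\text{where }\ \ell=\min\Big(n\delta^2,\ 1+\log\frac{\delta_1}{\delta}\Big).$$

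#### 2.3.1. One side estimation

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $n\ge n_0$ and $n^{-1/2}\le\delta\le1$, and let $g\equiv1$ be known. For every possibly randomized rule $\hat s\in\{-1,1\}$ based on $X_1,\dots,X_n$, there is a density $f$ with $(f,1)\in\mathcal P(\delta)$ such that*

$$|A(f,1)|\ge c\,r_n(\delta)\qquad\text{and}\qquad \mathbb P_f\big(\hat s\ne\operatorname{sign}A(f,1)\big)\ge\tfrac25 .$$

#### 2.3.2. Two sides estimation

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n\ge n_0$ and $n^{-1/2}\le\delta\le1$. There is an estimator $\hat A$, depending on $\delta$, $\mathcal F$ and $\Psi$, such that*

$$\mathbb E\,|\hat A-A(f,g)|\le C\,r_n(\delta)$$

*for every joint law of $(X,Y)$ whose margins $(f,g)$ belong to $\mathcal P(\delta)$.*

The sign of an estimator is a rule to which Theorem 1 applies. When $g$ is known, the $Y_i$ can be simulated. The two theorems therefore give the following.

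**Corollary 1.** *Under the same conditions, in each of the fitting, independent and paired schemes,*

$$\inf_{\hat A}\ \sup_{\mathcal P(\delta)}\ \mathbb E\,|\hat A-A(f,g)|\asymp r_n(\delta).$$

*In the paired scheme the supremum also runs over the joint laws.*

**Remark 1.** Each term of the rate comes from its own obstruction. The term $\rho_1$ is the uncertainty in the height of one large bump. The term $\rho_2$ comes from undetectable oscillations, which may lie where $f>g$ or where $f<g$. The term $\rho_3$ comes from many small bumps whose heights have a skewness of unknown sign.

Comparing exponents shows which terms dominate, in order, as $\delta$ grows from $n^{-1/2}$ to $1$.

| Smoothness | Dominant terms |
|---|---|
| $\tau\le1/4$ | the three pieces of $\rho_3$, then $\rho_2$ |
| $1/4<\tau<1/3$ | the three pieces of $\rho_3$, then $\rho_2$, then $\rho_1$ |
| $1/3\le\tau<1$ | the three pieces of $\rho_3$, then $\rho_1$ |
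| $\tau\ge1$ | the first two pieces of $\rho_3$, then $\rho_1$ |

The two forms of $\ell$ split the first piece of $\rho_3$, so the second row has six regimes. For $t<d$ there is a polynomial range of distances on which the order of the risk does not depend on $\delta$.

### 2.4. Particular cases

Let $\mathcal D(f,g)=\int g\,\varphi(f/g)$ with $\varphi\in C^\infty(0,\infty)$ and $\varphi(1)=0$. Its asymmetry is $\int g\,\chi(f/g)$, where $\chi(y)=\varphi(y)-y\varphi(1/y)$. Differentiation gives $\chi(1)=\chi''(1)=0$ and $\chi'''(1)=2\varphi'''(1)+3\varphi''(1)$. Hence

$$\chi(y)=\chi'(1)(y-1)+(y-1)^3R(y)$$

with $R$ smooth. The linear term integrates to zero, so $A$ has the form of Assumption 2 with

$$\Psi(y,z)=z^{-2}R(y/z),\qquad \Psi(1,1)=\tfrac16\big(2\varphi'''(1)+3\varphi''(1)\big).$$

#### 2.4.1. Case 1: Kullback-Leibler measure

Here $\varphi(y)=y\log y$ and $\Psi(1,1)=1/6$. All the results apply.

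#### 2.4.2. Case 2: Tsallis measures

Here $\Psi(1,1)=\alpha(2\alpha-1)/6$. All the results apply for $\alpha\notin\{0,\frac12,1\}$. For $\alpha=0$ and $\alpha=\frac12$ the asymmetry is identically zero.

#### 2.4.3. Case 3: Rényi measures

By the mean value theorem, the Rényi asymmetry equals the Tsallis asymmetry divided by a number between $\mathcal I(f,g)$ and $\mathcal I(g,f)$. On $\mathcal F^2$ that number is bounded above and away from zero. The two asymmetries thus have the same sign and comparable size. Theorem 1 and Corollary 2 below therefore hold for the Rényi measures with $\alpha\notin\{0,\frac12,1\}$.

#### 2.4.4. Case 4: other third-order functionals

Assumption 2 also covers $\int(f-g)^3$. By the argument above, it covers the difference of any two smooth $\varphi$-divergences with the same $\varphi''(1)$ and different $\varphi'''(1)$. An example is $\mathcal D_{KL}(f,g)-\frac12\int(f-g)^2/g$.

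## 3. Applications

### 3.1. Statistical tests

For a perturbation $f=1+\delta h$ of fixed shape with $\int h^3\ne0$, the asymmetry $A(f,1)$ is of order $\delta^3$. This is the natural margin for deciding which direction is larger.

Fix $\beta>0$. Let $n^*(\delta)$ be the least $n$ for which some rule finds the sign of $A(f,g)$ with probability at least $2/3$, whenever $(f,g)\in\mathcal P(\delta)$ and $|A(f,g)|\ge\beta\delta^3$.

**Corollary 2.** *Under Assumptions 1 and 2, in each of the three schemes, as $\delta\to0$,*

$$n^*(\delta)\asymp\begin{cases}\delta^{-2-\frac{2d}{3t}}, & t\le d,\\[3pt] \delta^{-2-\frac{2d}{2t+d}}, & t\ge d,\end{cases}$$

*with constants that also depend on $\beta$.*

For every $t$, this exceeds the detection sample size $\delta^{-2-d/(2t)}$ by a power of $1/\delta$. For $t=d=1$, detection takes $\delta^{-5/2}$ observations and finding the larger direction takes $\delta^{-8/3}$.

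### 3.2. Estimation at an unknown distance

**Corollary 3.** *Let Assumptions 1 and 2 hold and $n\ge n_0$. Let $k$ be the least odd integer above $16\log\log n$, and let $m=\lfloor n/k\rfloor$. There is an estimator $\hat A$, depending on $\mathcal F$ and $\Psi$ but not on $\delta$, such that*

$$\mathbb P\big(|\hat A-A(f,g)|>C\,r_m(\delta)\big)\le1/\log n$$

*for every $\delta\in[m^{-1/2},1]$ and every joint law with margins in $\mathcal P(\delta)$.*

We do not claim that the factor $k$ is necessary.

## 4. PROOFS

Subsection 4.1 proves Lemma 1. Subsections 4.2 and 4.3 prove the two theorems, and Subsection 4.4 proves the corollaries.

We first record some identities, all immediate from the definitions. We have $\rho_1=a\delta n^{-1/2}$. Put

$$\bar N=n^{1/(2\tau+1)}=(n\delta_1^2)^2 .$$

For $\delta\ge\delta_1$ put $N_*=n^{3/2}\rho_3$. Then

$$\rho_3=n^{-3/2}N_*=\min(\delta,\delta_2)^2N_*^{-\tau},\qquad \bar N\le N_*\le n^{3/(6\tau+2)}=\delta_2^{-1/\tau}.\tag{4.1}$$

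If $\delta\ge\delta_2$, then $N_*=\delta_2^{-1/\tau}$, $\rho_3=N_*^{-3\tau}$, $\delta^2\ge n^{-\gamma}$ and $\rho_2=\delta n^{-\gamma}$. If $\delta\le\delta_2$, then $\rho_2\le\delta^3\le\rho_3$.

### 4.1. Proof of Lemma 1

Write $\hat v_l=v_l+z_l$ and expand the product. The error is a sum over nonempty sets $S$, where the term for $S$ contains $z_l$ for $l\in S$ and $v_l$ for $l\notin S$.

Let $s=\max S$. This term is $\int h\,dz_s$, where

$$h=w\prod_{l\notin S}v_l\prod_{l\in S,\ l<s}z_l$$

is independent of $z_s$. By the first part of (2.3), its second moment is at most $C_0\,\mathbb E\|h\|_2^2/n$. By Fubini's theorem, independence and the second part of (2.3),

$$\mathbb E\|h\|_2^2\le\Big\|w\prod_{l\notin S}v_l\Big\|_2^2\prod_{l\in S,\ l<s}\frac{C_0N_l}n .$$

Take square roots and sum over $S$. ∎

### 4.2. Proof of Theorem 1

Replacing $A$ by $-A$ if needed, assume $\Psi(1,1)>0$.

**Step 1: reduction to two priors.** For each $i=1,2,3$ we construct finitely supported priors $\pi_+,\pi_-$ on densities with two properties.

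(i) With $\pi_\pm$-probability at least $0.95$, we have $(f,1)\in\mathcal P(\delta)$ and $\pm A(f,1)\ge c\rho_i$.

(ii) The two mixture laws of $(X_1,\dots,X_n)$ are within $0.1$ in total variation.

The case $i=2$ is needed only for $\delta\ge\delta_2$, since otherwise $\rho_2\le\rho_3$.

These properties suffice. By (ii), under one of the two mixtures any rule returns the sign opposite to the prior's label with probability at least $0.45$. By (i), it then errs with probability at least $0.4$ at some $f$ having the properties in (i). Choosing the largest $\rho_i$ gives the theorem.

To check (ii), we replace the sample by a Poisson process of intensity $2nf$. Let $d_m$ be the total variation distance between the mixtures for $m$ observations. It is nondecreasing in $m$. The distance between the Poisson mixtures is $\sum_m\mathbb P(\mathrm{Poi}(2n)=m)\,d_m\ge d_n/2$. So it is enough to make this distance small.

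**Step 2: bumps.** Fix $\psi\in C^\infty$ with compact support in $(0,1)^d$ such that

$$|\psi|\le1,\qquad\int\psi=0,\qquad\int\psi^3>0,\qquad \psi=1\text{ on some dyadic cube}.$$

A narrow positive bump minus a wide shallow one will do. Let $\psi_Q$ be the copy of $\psi$ on a dyadic cube $Q$, with the same height.

For cubes of one resolution $N$, the $m$-th differences of $\sum\theta_Q\psi_Q$ with step $v$ are bounded by $C\max|\theta_Q|\min\{1,(N^{1/d}|v|)^m\}$. Therefore

$$\Big\|\sum_Q\theta_Q\psi_Q\Big\|_{(t)}\le CN^\tau\max_Q|\theta_Q|.\tag{4.2}$$

Below, $\eta$ is a small constant chosen last, and the constants $C$ in upper bounds do not depend on it. Each density will be $1$ plus at most two such sums, with coefficients at most $C\eta N^{-\tau}$. By (4.2), it lies in $\mathcal F$ and exceeds $1/2$ when $\eta$ is small.

Put $\Theta(y)=y^3\Psi(1+y,1)$ and $H(\theta)=\int\Theta(\theta\psi)$, so that $A(f,1)=\int\Theta(f-1)$. With $h_0=\Psi(1,1)\int\psi^3>0$,

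$$H(\theta)=h_0\theta^3+O(\theta^4),\qquad H'(\theta)=3h_0\theta^2+O(|\theta|^3),\qquad \Theta''(y)=6\Psi(1,1)y+O(y^2).\tag{4.3}$$

The Poisson process is independent on disjoint cubes. Let $Q$ have resolution $N$ and let $f_0\ge1/2$. Write $\Lambda_\theta$ for the likelihood ratio on $Q$ of the intensity $2n(f_0+\theta\psi_Q)$ to the intensity $2nf_0$. The exponential formula for Poisson processes gives

$$\mathbb E_0\,\Lambda_\theta\Lambda_{\theta'}=e^{\lambda\theta\theta'},\qquad \lambda=2n\int\psi_Q^2/f_0\le4n/N.\tag{4.4}$$

**Step 3: the term $\rho_3$.** Let $\xi$ equal $1$ with probability $1/3$ and $-1/2$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^3=1/4$.

Take a resolution $N$ and a number $\mu\le1/2$, and put $b=\eta N^{-\tau}$. Under $\pi_\pm$ let $f=1+\sum_Q\theta_Q\psi_Q$ with independent coefficients. Each $\theta_Q$ is zero with probability $1-\mu$ and is otherwise distributed as $\pm b\xi$.

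We have $A(f,1)=N^{-1}\sum_QH(\theta_Q)$. By (4.3), $\pm A(f,1)$ has mean at least $h_0\mu b^3/8$ and variance at most $C\mu b^6/N$. Apply Chebyshev's inequality to it and to the number of nonzero coefficients. We obtain a constant $B$, independent of $\eta$, such that if $N\mu\ge B$, then with probability at least $0.95$,

$$\pm A(f,1)\ge h_0\mu b^3/16,\qquad \|f-1\|_2^2\le2\mu b^2.\tag{4.5}$$

On one cube, the mixtures have likelihood ratios $\Lambda^\pm=1-\mu+\mu\,\mathbb E_\xi\Lambda_{\pm b\xi}\ge1/2$ relative to $f_0=1$. Put $z=4nb^2/N$. The variables $\xi$ and $-\xi$ share their first two moments, so (4.4) gives

$$\mathbb E_0(\Lambda^+-\Lambda^-)^2\le\mu^2\sum_{j\ge3}\frac{z^j}{j!}\big(\mathbb E\xi^j-\mathbb E(-\xi)^j\big)^2\le\mu^2z^3e^z .$$

By independence across cubes, the $\chi^2$ divergence between the two mixtures is at most

$$\exp(2N\mu^2z^3e^z)-1.\tag{4.6}$$

*Suppose $\delta\le\delta_1$.* Take $N=[(n/\ell)^{1/(2\tau+1)}]$ and $\mu=Bn\delta^2/(N\ell)$. Since $1\le\ell\le n\delta^2$, we have $N\mu\ge B$ and $N\ell\ge\bar N$. In particular $\mu\le B\bar N^{-1/2}\le1/2$ for large $n$.

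Since $nN^{-2\tau-1}\asymp\ell$, we get $z\le C\eta^2\ell$, $\mu b^2\le C\eta^2\delta^2$ and $\mu b^3\asymp\eta^3\rho_3$. Also

$$N\mu^2\le B^2(\delta/\delta_1)^4\le Ce^{-4\ell}.$$

For small $\eta$, the exponent in (4.6) is therefore at most $C\eta^6\ell^3e^{-3\ell}\le C\eta^6$.

*Suppose $\delta\ge\delta_1$.* Take $N=[N_*]$ and $\mu=\frac12\rho_3N_*^{3\tau}$. By (4.1),

$$\mu\le\tfrac12,\qquad \mu b^2\le\eta^2\delta^2,\qquad \mu b^3\asymp\eta^3\rho_3,\qquad N\mu\ge\tfrac12N_*^{3\tau+2}n^{-3/2}\ge\tfrac12\bar N^{1/2}.$$

Moreover $z\le4\eta^2nN_*^{-2\tau-1}\le4\eta^2$. The exponent in (4.6) is thus at most $C\eta^6\rho_3^2n^3N_*^{-2}=C\eta^6$.

In both cases, (4.5) and (4.6) give (i) and (ii) for small $\eta$ and large $n$.

**Step 4: a density with no asymmetry.** Take two distinct cubes $Q_+,Q_-$ of a resolution $N'$, and a small $y>0$. By (4.3) and continuity, there is $y'\in[y/2,2y]$ with $H(y)+H(-y')=0$. Then

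$$f_0=1+y\psi_{Q_+}-y'\psi_{Q_-}$$

satisfies $A(f_0,1)=0$. In the next two steps we bound the $\chi^2$ divergence of each mixture from the law under $f_0$. Property (ii) then follows from the triangle inequality for total variation.

**Step 5: the term $\rho_1$.** Take $N'=[\delta^{-2/(2\tau+1)}]$ and $y=\eta N'^{-\tau}$. Then $y\asymp\eta a$ and $y^2/N'\asymp\eta^2\delta^2$. Let $\pi_\pm$ be the point mass at

$$f_\pm=f_0\pm\zeta\psi_{Q_+},\qquad \zeta=\frac{y}{2\sqrt n\,\delta}\le\frac y2 .$$

For small $\eta$, both pairs $(f_\pm,1)$ lie in $\mathcal P(\delta)$. By (4.3),

$$\pm A(f_\pm,1)=\pm\frac{H(y\pm\zeta)-H(y)}{N'}\ge\frac{cy^2\zeta}{N'}\ge c\eta^3\rho_1 .$$

By (4.4), each $\chi^2$ divergence is at most $\exp(4n\zeta^2/N')-1\le e^{C\eta^2}-1$.

**Step 6: the term $\rho_2$, for $\delta\ge\delta_2$.** Take $N'=2^d$ and $y=\eta\delta$. There are dyadic cubes $Q'_+$ and $Q'_-$, of a fixed volume, on which $f_0-1$ equals $y$ and $-y'$ respectively.

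Let $N=[n^{2/(4\tau+1)}]$ and $b=\eta n^{-\gamma/2}/4$. Then $b\le y/4$ and $b\le C\eta N^{-\tau}$. Under $\pi_\pm$ put

$$f=f_0+b\sum_{Q\subset Q'_\pm}s_Q\psi_Q,$$

where the cubes $Q$ have resolution $N$ and the $s_Q$ are independent uniform signs. We have $\|f-1\|_2\le C\eta\delta$.

On $Q'_\pm$, the values of $\pm(f-1)$ and $\pm(f_0-1)$ lie in $[y/4,\,9y/4]$. So $\pm\Theta''\ge cy$ between $f_0-1$ and $f-1$. Since $\int\psi_Q=0$, Taylor's formula gives, for every choice of signs,

$$\pm A(f,1)\ge cyb^2\ge c\eta^3\rho_2 .$$

With $z=4nb^2/N$, each $\chi^2$ divergence is at most $(\cosh z)^N-1\le e^{Nz^2/2}-1\le e^{C\eta^4}-1$.

Fixing $\eta$ small enough for Steps 3, 5 and 6 completes the proof. ∎

### 4.3. Proof of Theorem 2

Write $u=f-g$. Since $r_n(\delta)\ge\rho_1\ge n^{-3/2}$, errors of order $n^{-2}$ can be ignored.

**Step 1: the pilot.** Put

$$N_0=[(n/\log n)^{1/(2\tau+1)}],\qquad \varepsilon=N_0^{-\tau}.$$

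Fix an integer $P\ge4$ such that $\varepsilon^{P+1}\le n^{-2}$ for large $n$. Split the pairs into $P+1$ subsamples of size $\lfloor n/(P+1)\rfloor$.

From the first subsample, form the linear estimators $f_n,g_n$ at resolution $N_0$. Apply Bernstein's inequality to their $O(N_0)$ coefficients in an orthonormal basis of polynomials on the cubes. Together with (2.1), this shows that $\|f_n-f\|_\infty+\|g_n-g\|_\infty\le C\varepsilon$ with probability at least $1-n^{-2}$.

Fix a sequence that is dense in $\mathcal P(\delta)$ for the uniform norm. Let $(\tilde f,\tilde g)$ be its first element whose uniform distance to $(f_n,g_n)$ is within $\varepsilon$ of the infimum. Put $\tilde u=\tilde f-\tilde g$. On the event above,

$$\|\tilde f-f\|_\infty+\|\tilde g-g\|_\infty\le C\varepsilon,\qquad \|\tilde u\|_2\le\delta,\qquad\|\tilde u\|_\infty\le Ca.\tag{4.7}$$

We clip the final estimator to a bounded interval containing all the values of $A$ on $\mathcal F^2$. The complementary event then contributes $O(n^{-2})$ to the risk. From now on we condition on the first subsample and assume (4.7).

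Each remaining subsample gives empirical measures $\mathbb P_X$ and $\mathbb P_Y$. Whatever the joint law,

$$\operatorname{Var}\big(h(X)-h(Y)\big)\le4\kappa_2\|h\|_2^2,\qquad \operatorname{Var}h(Y)\le\kappa_2\|h\|_2^2 .$$

Hence $\mathbb P_X-\mathbb P_Y$ and $\mathbb P_Y$, as estimators of $u$ and $g$, satisfy the first part of (2.3). This remains true after subtracting a known function. It also remains true after applying $K_N$, $\mathrm{Id}-K_N$ or $K_N-K_{N/2^d}$, since these are orthogonal projections.

For $K_N$ and $K_N-K_{N/2^d}$, the second part of (2.3) holds as well, with $N_l=N$. Indeed their kernels have squared $L_2$ norm at most $CN$ in each variable.

**Step 2: the range $\delta\le\delta_1$.** If $\ell=n\delta^2$, then $\rho_3=a\delta^2$, and $\hat A=0$ suffices by (2.2). So let $\ell=1+\log(\delta_1/\delta)$, and put

$$N=[(n/\ell)^{1/(2\tau+1)}],\qquad\sigma=(N/n)^{1/2},\qquad b=\sigma\sqrt\ell .$$

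Then $b\asymp N^{-\tau}$ and $\rho_3\asymp b\delta^2$.

Let $v=K_Nu$, and let $\hat v_0,\dots,\hat v_3$ be the estimators $K_N(\mathbb P_X-\mathbb P_Y)$ from four different subsamples. Bernstein's inequality gives a constant $c_0>0$ with

$$\mathbb P\big(|\hat v_0(x)-v(x)|>y\big)\le2e^{-c_0y^2/\sigma^2},\qquad0\le y\le1.\tag{4.8}$$

With $B_1=4/\sqrt{c_0}$ and $w=\Psi(\tilde f,\tilde g)$, define

$$G=\{x:|\hat v_0(x)|>B_1b\},\qquad \hat A=\int_Gw\,\hat v_1\hat v_2\hat v_3 .$$

There are four errors to bound.

First, $|A-\int wu^3|\le C\varepsilon a\delta^2\le Cb\delta^2$, because $\varepsilon/b\le C\sqrt{\log n}$ and $a\le n^{-c}$ in this range.

Second, $|\int w(u^3-v^3)|\le C\|u-v\|_\infty(\|u\|_2^2+\|v\|_2^2)\le Cb\delta^2$.

Third, we bound the part omitted outside $G$. For large $n$, both $\|v\|_\infty$ and $B_1b$ are at most $1$. Where $|v(x)|>2B_1b$, (4.8) gives

$$|v(x)|\,\mathbb P(x\notin G)\le2|v(x)|e^{-c_0v(x)^2/(4\sigma^2)}\le C\sigma .$$

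Elsewhere the left side is at most $2B_1b$. Hence $\mathbb E\int_{G^c}|v|^3\le Cb\delta^2$.

Fourth, Lemma 1, applied conditionally on $G$, gives

$$\mathbb E\Big|\hat A-\int_Gwv^3\Big|\le Cn^{-1/2}\Big(a\delta+\sigma\delta+\sigma^2(\mathbb E|G|)^{1/2}\Big),\tag{4.9}$$

where $|G|$ is the volume of $G$. The set $\{|v|>B_1b/2\}$ has volume at most $C\delta^2/\sigma^2$. Outside it, (4.8) gives $\mathbb P(x\in G)\le2e^{-4\ell}\le2(\delta/\delta_1)^4$. So

$$(\mathbb E|G|)^{1/2}\le C\big(\delta/\sigma+\delta^2/\delta_1^2\big).$$

Now $n^{-1/2}\le\delta$ and $n^{-1/2}\sigma/\delta_1^2=(N/\bar N)^{1/2}\le C$. Thus (4.9) is at most $C(\rho_1+\sigma\delta^2)\le C(\rho_1+\rho_3)$. This proves the theorem for $\delta\le\delta_1$.

In the remaining steps, $\delta>\delta_1$.

**Step 3: expansion.** Let $\Phi(y,z)=y^3\Psi(y+z,z)$, so that $A=\int\Phi(u,g)$. Taylor's formula at $(\tilde u,\tilde g)$ gives

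$$A=\sum_{i+j\le P}\int w_{ij}\,(u-\tilde u)^i(g-\tilde g)^j+O(n^{-2}),\qquad |w_{ij}|\le C|\tilde u|^{(3-i)_+}.\tag{4.10}$$

The weights $w_{ij}$ are known, and so is the term of degree zero. We estimate $u-\tilde u$ by $\mathbb P_X-\mathbb P_Y-\tilde u$, and $g-\tilde g$ by $\mathbb P_Y-\tilde g$. For the two terms of degree one, this gives a mean error of at most $Cn^{-1/2}\|\tilde u^2\|_2\le C\rho_1$.

**Step 4: blocks.** Consider a term $\int w\,e_1\cdots e_p$ of (4.10) with $p\ge2$, where each $e_l$ is $u-\tilde u$ or $g-\tilde g$. Put $\Delta_{N_0}=K_{N_0}$, and $\Delta_N=K_N-K_{N/2^d}$ for $N>N_0$. By (2.1) and (4.7), $\|\Delta_Ne_l\|_\infty\le CN^{-\tau}$ and $e_l=\sum_{N\ge N_0}\Delta_Ne_l$.

Expand the product. In each summand, single out the last factor of maximal resolution. Sum over the resolution of that factor while keeping the others fixed. If $N$ is the largest of the other resolutions, this sum produces one of the operators

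$$\sum_{N'\ge N}\Delta_{N'}\qquad\text{or}\qquad\sum_{N'>N}\Delta_{N'}.$$

Each of these is the identity or has the form $\mathrm{Id}-K_{N''}$.

After relabelling the factors, the term becomes a sum of *blocks*

$$I=\int w\,v_1\cdots v_p,\qquad N_0\le N_1\le\dots\le N_{p-1}=N_p=N.$$

Here $v_l=\Delta_{N_l}e_l$ for $l<p$, and $v_p$ is the image of $e_p$ under one of the two operators above. Each list $(N_1,\dots,N_{p-1})$ occurs in a bounded number of blocks, and

$$\|v_l\|_\infty\le CN_l^{-\tau}\le C\varepsilon\qquad(l\le p).\tag{4.11}$$

By (4.11), the blocks with $N>n^{2/\tau}$ have total size $O(n^{-2})$, and we discard them. There remain $O((\log n)^P)$ blocks. An error of at most $n^{-c}r_n(\delta)$ per block will therefore be called *negligible*.

For each remaining block, define $\hat v_l$ by applying the operator that defines $v_l$ to the estimator of $e_l$, using a different subsample for each $l$. Put $\hat I=\int w\,\hat v_1\cdots\hat v_{p-1}\,d\hat v_p$.

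**Step 5: size and noise of a block.** By (4.10), the integrand of $I$ is bounded by $C|\tilde u|^{(3-i)_+}\prod_l|v_l|$. Call a factor of this product *small* if it is a copy of $\tilde u$ or a projection of $u-\tilde u$. There are at least three small factors, each of $L_2$ norm at most $2\delta$. All factors are uniformly bounded.

Put $\Pi=N_1\cdots N_{p-1}$ and

$$\omega=\delta\quad\text{if }p=2,\qquad\qquad\omega=(N_1\cdots N_{p-2})^{-\tau}\le\varepsilon\quad\text{if }p\ge3 .$$

We claim that $|I|\le CM$, where

$$M=\begin{cases}\delta^2\max(N,\Pi^{1/2})^{-\tau},&\delta\le\delta_2,\\ \omega N^{-2\tau},&\delta>\delta_2.\end{cases}$$

The second bound follows from (4.11), together with $\|w\|_2\le C\delta$ when $p=2$.

For the first bound, choose two small factors other than $v_p$. Bound these two in $L_2$ and the rest uniformly. The product of the resolutions of the remaining $v_l$ is at least $N$, because $v_p$ remains. It is also at least $\Pi N/N^2=\Pi/N$. It is therefore at least the geometric mean $\Pi^{1/2}$ of these two numbers, which proves the claim.

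Next, Lemma 1 gives $\mathbb E|\hat I-I|\le C(V_1+\dots+V_p)$, where $V_q$ accounts for the sets $S$ of size $q$:

$$V_1=\delta\varepsilon n^{-1/2},\qquad V_2=\begin{cases}\delta N^{1/2}/n,&\delta\le\delta_2,\\ \omega N^{1/2}/n,&\delta>\delta_2,\end{cases}$$

$$V_q=n^{-q/2}\varepsilon^{p-q}(N_{p-q+1}\cdots N_{p-1})^{1/2}\qquad(q\ge3).$$

To see this for $q=1$, note that at least one $v_l$ and at least two small factors lie outside $S$. Bound that $v_l$ by $C\varepsilon$, and bound a different factor, which is small, in $L_2$. For $q=2$, one small factor lies outside $S$, which gives the first form. The second form follows from (4.11), or from $\|w\|_2\le C\delta$ if $p=2$. For $q\ge3$, use (4.11) and the ordering of the $N_l$.

The numbers $M$ and $V_q$ are known. We estimate the block by $\hat I$ if $\sum_qV_q\le M$, and by zero otherwise. The estimator $\hat A$ is the sum of these estimates and those of Step 3. The mean error of a block is at most $C\sum_q\min(M,V_q)$. It remains to prove that

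$$\sum_{\text{blocks}}\ \sum_{q\le p}\min(M,V_q)\le Cr_n(\delta).\tag{4.12}$$

**Step 6: summation.** If $y$ runs through a geometric progression of ratio $2^d$, and $\nu,\nu',\lambda>0$, then

$$\sum_y\min(y^{-\nu},\lambda y^{\nu'})\le C(\nu,\nu')\,\lambda^{\nu/(\nu+\nu')}.\tag{4.13}$$

This follows by splitting the sum where the two expressions cross. In particular, each single term obeys the same bound.

*The case $q=1$.* Since $\delta>\delta_1$,

$$\frac{V_1}{\rho_1}=\frac\varepsilon a\le\Big(\frac{\log n}{n\delta_1^2}\Big)^{\tau/(2\tau+1)}\le n^{-c}.$$

These terms are negligible.

*The case $q=2$, $\delta\le\delta_2$.* Put $y=N/N_*$. By (4.1), $\min(M,V_2)\le\rho_3\min(y^{-\tau},\lambda y^{1/2})$, where

$$\lambda^2=n\delta^2/N_*=N_*^\tau n^{-1/2}\le n^{-1/(6\tau+2)}.$$

By (4.13), these terms are negligible.

*The case $q=2$, $\delta>\delta_2$.* Here $\min(M,V_2)=\omega\min(N^{-2\tau},N^{1/2}/n)$. For $p=2$, the sum over $N$ is at most $C\delta n^{-\gamma}=C\rho_2$ by (4.13). For $p\ge3$, each term is at most $C\varepsilon n^{-\gamma}$. This is negligible compared with $\rho_3$, because

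$$\frac{\tau}{2\tau+1}+\frac{4\tau}{4\tau+1}-\frac{9\tau}{6\tau+2}=\frac{\tau}{(2\tau+1)(4\tau+1)(6\tau+2)}>0 .$$

*The case $q\ge3$, $p\ge4$.* If $\delta\le\delta_2$, put $y=\Pi^{1/2}/N_*$. Then

$$M\le\rho_3y^{-\tau},\qquad V_q\le\rho_3\,y\cdot\varepsilon^{p-q}n^{-(q-3)/2}.$$

If $\delta>\delta_2$, put $y=\Pi N/N_*^3$. Since $N_p$ is the largest resolution, $N_{p-q+1}\cdots N_{p-1}\le(\Pi N)^{(q-1)/q}$. Hence

$$M=\rho_3y^{-\tau},\qquad V_q\le\rho_3\,y^{\frac{q-1}{2q}}\cdot\varepsilon^{p-q}\big(N_*^{1/q}/n\big)^{(q-3)/2}.$$

We have $N_*^{1/q}\le n^{1/2}$, and either $p>q$ or $q>3$. So in both displays the factor after the dot is at most $n^{-c}$. By (4.13), these terms are negligible.

*The case $p=q=3$.* Put $y=N/N_*$ and $z=N_1/N\in\{1,2^{-d},4^{-d},\dots\}$. Then $V_3=\rho_3\,yz^{1/2}$.

If $\delta\le\delta_2$, then $M=\rho_3y^{-\tau}$. For fixed $z$, the sum over $y$ is at most $C\rho_3z^{\tau/(2\tau+2)}$.

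If $\delta>\delta_2$, put $y'=yz^{1/3}$. Then $M=\rho_3y'^{-3\tau}$ and $V_3=\rho_3y'z^{1/6}$. For fixed $z$, the sum is at most $C\rho_3z^{\tau/(6\tau+2)}$.

In both cases the sum over $z$ is geometric, and the total is at most $C\rho_3$.

This proves (4.12) and the theorem. ∎

### 4.4. Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Put $m_1=\delta^{-2-2/(2\tau+1)}$, $m_3=\delta^{-2-2/(3\tau)}$ and $m_*=\max(m_1,m_3)$. The claim is that $n^*(\delta)\asymp m_*$. We have

$$\rho_1/\delta^3=(m_1/n)^{1/2},\qquad \delta_2/\delta=(m_3/n)^{3\tau/(6\tau+2)}.$$

Let $n\ge Bm_*$ with $B$ large. Then $\delta\ge\delta_2$, $\rho_2/\delta^3\le(\delta_2/\delta)^2$ and $\rho_3/\delta^3=(\delta_2/\delta)^3$. So $r_n(\delta)/\delta^3$ is as small as we wish. By Theorem 2 and Markov's inequality, the sign of $\hat A$ is correct with probability at least $2/3$.

Now let $n=\lfloor m_*/B\rfloor$ with $B$ large. For small $\delta$ we have $n\ge\max(n_0,\delta^{-2})$. If $m_*=m_1$, then $\rho_1/\delta^3\ge B^{1/2}$. If $m_*=m_3$, then $\delta_1\le\delta\le\delta_2$ for small $\delta$, and

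$$\rho_3/\delta^3=(\delta_2/\delta)^{(3\tau+1)/(\tau+1)}\ge B^{3\tau/(2\tau+2)}.$$

For large $B$, the margin in Theorem 1 thus exceeds $\beta\delta^3$. Every rule then errs with probability at least $2/5>1/3$ at some admissible pair. The same is true with fewer observations. ∎

*Proof of Corollary 3.* We intersect confidence intervals, in the manner of Lepski [18]. Split the data into $k$ groups of size $m$. For each $i\ge0$ with $2^{-i}\ge m^{-1/2}$, compute in every group the estimator of Theorem 2 for the radius $2^{-i}$. Let $J_i$ be the closed interval centred at the median of these $k$ values, with radius $4Cr_m(2^{-i})$, where $C$ is the constant of Theorem 2.

If $(f,g)\in\mathcal P(2^{-i})$, the inequalities of Markov and Hoeffding give

$$\mathbb P(A\notin J_i)\le e^{-k/8}\le(\log n)^{-2}.$$

There are at most $\log n$ indices $i$. Let $\hat A$ be the midpoint of the last nonempty set among $J_0,\ J_0\cap J_1,\ J_0\cap J_1\cap J_2,\dots$

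Given $\delta$, choose $i$ with $\delta\le2^{-i}<2\delta$. With probability at least $1-1/\log n$, the value $A$ lies in $J_0\cap\dots\cap J_i$. On this event $\hat A\in J_i$, so $|\hat A-A|\le8Cr_m(2^{-i})$. Finally, each of the three terms of $r_m(\delta)/\delta^3$ is nonincreasing in $\delta$, so $r_m(2^{-i})\le8r_m(\delta)$. ∎
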